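# QUEUED ADDRESSES: THE SHARP ALPHABET–HORIZON GAP IN AUTOREGRESSIVE ONLINE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a next-token class of Littlestone dimension $d$ over $K$ tokens, run for $M$ steps. A learner that sees whole trajectories needs at most $d$ mistakes. For a learner that sees only final tokens, the worst case has been known only up to constant factors. We determine it up to rounding. Put $N=(M-1)(K-1)+1$. For all $d\ge1$, $K\ge2$ and $M\ge3$, the worst-case deterministic mistake bound is

$$\left\lfloor d\log_2N+(d-1)\log_2\log_2N+\log_2\frac{2d^{d-1}}{d!}+O\!\left(\frac{d\log\log N}{\log N}\right)\right\rfloor .$$

For each fixed $d$, this gives the exact integer for almost every $N$. The upper bound is a ballot-type refinement of sequential growth. The matching class reads out one hidden address while queueing others. Two-step generation has asymptotically the same cost per dimension, $\log_2(eK\log_2K)+o(1)$, but its additive constant already differs at $d=2$. The worst-case Natarajan dimension is only $d\log_2N+O(d)$, so no fixed shattered set can attain the online bound when $d\geq2$ and $N$ is large.

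## 1 INTRODUCTION

A next-token rule can use its intermediate tokens to carry information that its answer does not show. An online learner who observes those tokens makes no more mistakes than it would on the next-token problem itself (Doron-Arad et al., 2026). A learner who observes only the answer can make more. Write $\mathfrak E_M(d,K)$ for the largest optimal mistake bound under this endpoint feedback, over all base classes of Littlestone dimension at most $d$.

The *Hidden Routing* paper (Anonymous, 2027) proves, for $K\ge4$ and $M\ge2$,

$$d\lfloor\log_2(K-2)\rfloor\le\mathfrak E_M(d,K)<2d\log_2\big(2e(K-1)M\big).\tag{1}$$

It also obtains $\Theta(d\log(KM))$ once $d$ and $M$ exceed certain thresholds. Its witness stores $d$ addresses and exposes them one bit at a time. Even at $M=2$, the two sides of (1) differ by a factor of two.

We close this gap, including the additive constant, by using a second source of information: the *time* at which an address first acts. While one address is being read, another may flip a single output bit. The second address then waits in a queue until its own turn. A next-token learner discovers both its value and its position in one mistake, whereas an endpoint learner pays for both bit by bit. The queue cannot run empty before the last address is read. This constraint produces a Fuss–Catalan count, and we show that the same count limits every base class.

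We prove four results.

1. **Ballot upper bound.** A refinement of the sequential Sauer–Shelah lemma bounds the endpoint dimension through the single parameter $N=(M-1)(K-1)+1$.
2. **Queued-address witness.** For every alphabet and every $M\ge3$, a finite class matches this bound up to rounding and an error $O(d\log\log N/\log N)$. Its base and trajectory dimensions both equal $d$.
3. **Two-step generation.** At $M=2$, a coded version of the construction attains asymptotically the same cost per dimension. The exact formula fails there: at $d=2$ its constant drops by one.
4. **Online versus batch dimension.** The worst-case endpoint Natarajan dimension lies between $d\log_2N$ and $d(\log_2N+5)$.

Section 3 presents the upper bound, and Section 4 the constructions and their consequences. Complete proofs are in Appendices A–D.

## 2 Related Work

The problem comes from autoregressive learning theory. The methods come from sequential counting and search with errors.

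**Autoregressive composition.** Joshi et al. (2025) introduced the model and bounded the binary endpoint VC dimension by $O(d\log M)$. Hanneke et al. (2026) studied the possible PAC growth rates. For binary alphabets, Doron-Arad et al. (2026) proved an online upper bound of $O(d\log(dM))$ and a lower bound of $\Omega(d\log M)$ for large $M$. They also use one-point modifications of a baseline generator, an idea they attribute to a private communication. Our probes extend that device. The envelope $\mathfrak E_M$ and the emission of an address followed by one of its bits are from Anonymous (2027), the closest earlier work.

**Sequential complexity.** Tree versions of the Sauer–Shelah lemma appear in Ben-David et al. (2009) and Bhaskar (2021). Bun et al. (2021) studied a related loss of feedback. They showed that one output bit of a $K$-valued class of dimension $d$ has dimension at most $6d\ln K$, and can have dimension at least $(d/10)\log_2K$.

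**Liar games and coding.** That the position of an error carries information is the basis of the Rényi–Ulam game, its covering version (Ellis et al., 2005), and binomial weights (Cesa-Bianchi et al., 1996). We borrow this idea. We also use the cycle lemma and the classical count of forests (Dvoretzky & Motzkin, 1947; Raney, 1960), the interval packing behind Kraft's inequality, and Reed–Solomon codes with random inner maps (Thommesen, 1983).

**What was missing.** These works determine neither the leading constant of $\mathfrak E_M(d,K)$ nor its lower-order terms. A liar-game strategy does not by itself supply a witness. The witness must be a class of total functions that is learnable with $d$ mistakes under *every* order of next-token queries.

## 3 Feedback Protocols and a Ballot Bound

### 3.1 Rollouts and Feedback

Let $\Sigma\supseteq\{0,1\}$ have size $K\ge2$, and let $M\ge2$. From a prompt $x\in\Sigma^*$, a generator $f:\Sigma^*\to\Sigma$ produces $y_t=f(xy_1\cdots y_{t-1})$ for $t\le M$. Set

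$$f^{\mathsf{e2e},M}(x)=y_M,\qquad f^{\mathsf{CoT},M}(x)=(y_1,\dots,y_M).$$

A base class $\mathcal F$ induces the classes $\mathcal F^{\mathsf{e2e},M}$ and $\mathcal F^{\mathsf{CoT},M}$. The learner predicts $y_M$ and then sees either $y_M$ (endpoint feedback) or all $M$ tokens (trajectory feedback). Learners are deterministic and sequences are realizable.

### 3.2 Dimensions and Envelopes

A *Littlestone tree* is a complete binary tree with an input at each internal node and two distinct labels on the edges leaving that node. A class *shatters* the tree if each root-to-leaf path agrees with some member. The largest shattered depth, $\mathrm{Ldim}$, equals the optimal mistake bound (Littlestone, 1988; Daniely et al., 2015). We give the empty class dimension $-1$. The Natarajan dimension $\mathrm{Ndim}$ is defined in the same way, except that all nodes on a level use the same input and label pair. The unqualified word "dimension" means $\mathrm{Ldim}$.

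For $d\ge1$, define

$$\mathfrak E_M(d,K)=\sup_{\mathrm{Ldim}(\mathcal F)\le d}\mathrm{Ldim}(\mathcal F^{\mathsf{e2e},M}),\qquad \mathfrak N_M(d,K)=\sup_{\mathrm{Ldim}(\mathcal F)\le d}\mathrm{Ndim}(\mathcal F^{\mathsf{e2e},M}).$$

Logarithms are base two and implied constants are universal. Throughout,

$$N=(M-1)(K-1)+1,\qquad \lambda=\log N,\qquad h=\lfloor\lambda\rfloor,\qquad \eta=\frac{\log(2\lambda)}{\lambda},$$

$$\Phi_d=d\lambda+(d-1)\log\lambda+\log\frac{2d^{d-1}}{d!}.$$

### 3.3 A General Bound on Endpoint Complexity

The first lemma explains the parameter $N$.

**Lemma 3.1 (Splitting).** *Let $\mathrm{Ldim}(\mathcal G)\le j$ with $j\ge1$. For every prompt $x$ and distinct tokens $c_0,c_1$, one of the two classes $\{f\in\mathcal G:f^{\mathsf{e2e},M}(x)=c_i\}$ is covered by $N$ classes of base dimension at most $j-1$.*

Let $W_j(m)$ be the largest number of paths of a depth-$m$ Littlestone tree that are realized by the endpoint maps of a base class of dimension at most $j$.

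**Lemma 3.2 (Ballot growth).** *For $j\ge0$ and $m\ge jh$,*

$$W_j(m)\le N^j\left(1-\frac{jh}{m+1}\right)\binom{m+1}{j}.$$

**Theorem 3.3 (Endpoint Upper Bound).** *For all $d\ge1$ and $K,M\ge2$,*

$$\mathfrak E_M(d,K)\le\Phi_d+(d-1)\log\left(1+\frac{2\log\lambda+13}{\lambda}\right).$$

*Proof sketch.* Splitting gives $W_j(m)\le W_j(m-1)+NW_{j-1}(m-1)$. We start this recursion at depth $jh$, where the trivial bound $2^m$ is still at most $N^j$. This produces the ballot factor in Lemma 3.2. In a shattered tree, the side of the root covered by the $N$ smaller classes must still fill half of the leaves. Appendix A solves the resulting inequality.

## 4 Sharp Separation and Learning Bounds

### 4.1 The Queued-Address Construction

Fix a finite set of objects called *addresses*. A *probe* consists of a default token and an ordered list of at most $K-1$ addresses, which carry distinct nondefault tokens. Attach one probe to each context $z\in\Sigma^*$. For a set $S$ of addresses, put

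$$f_S(z)=\begin{cases}\text{the token of the first address of $S$ listed at $z$},&\text{if there is one},\\ \text{the default token at $z$},&\text{otherwise}.\end{cases}\tag{2}$$

The witness is $\mathcal F=\{f_S:|S|\le d\}$. Whatever the probes are, each mistake of the natural learner reveals a new element of $S$. Hence $\mathrm{Ldim}(\mathcal F)\le d$.

We group addresses into *banks* of size close to $N$. A stage of the endpoint tree reads $n\approx\lambda$ bits of the current address. Each of these $n$ levels has a new bank, and an address from that bank flips the bit read there. The tree next determines where the flips occurred and appends the corresponding banks to a queue. The following stage reads an address from the first bank in the queue.

Regard an address as a child of the address whose bit it flips. A run with $d$ addresses is then an $n$-ary tree on $d$ vertices, and the number of such trees is

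$$\frac1d\binom{nd}{d-1}\approx\lambda^{d-1}\frac{d^{d-1}}{d!}.$$

The address values contribute a factor of about $N^d$, and the root query contributes a factor of two. The product is about $2^{\Phi_d}$.

### 4.2 Matching Worst-Case Bounds

**Theorem 4.1 (Sharp Alphabet–Horizon Gap).** *There is a universal constant $C$ such that, for all $d\ge1$, $K\ge2$ and $M\ge3$,*

$$\big\lfloor\Phi_d-C(d-1)\eta\big\rfloor\ \le\ \mathfrak E_M(d,K)\ \le\ \big\lfloor\Phi_d+C(d-1)\eta\big\rfloor.\tag{3}$$

*For $M=2$, the same holds with $d-1$ subtracted from the left side. In both cases the lower bound is attained by a finite class whose base dimension, trajectory dimension and optimal trajectory-feedback mistake bound all equal $d$.*

*Proof sketch.* Theorem 3.3 gives the upper bound. For the lower bound, runs with different queues must be packed into one complete binary tree. Rounding each run to a power of two could lose a bit per address. We instead divide the next bank into groups whose sizes fit complete subtrees, which loses a factor of only $1-O(1/\lambda)$ per address. Appendix B gives the induction.

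**Corollary 4.2.** *Fix $d$. Outside a set of values of $N$ of natural density zero, every pair $K\ge2$, $M\ge3$ satisfies*

$$\mathfrak E_M(d,K)=\left\lfloor\log\left(\frac{2d^{d-1}}{d!}\,N^d(\log N)^{d-1}\right)\right\rfloor.$$

*For $d=1$, the identity holds for all $K,M\ge2$.*

*Proof.* The two sides of (3) agree unless $\Phi_d$ is within $C(d-1)\eta$ of an integer, and they always agree for $d=1$. On $X\le N\le2X$, the function $\Phi_d$ increases by $O(d)$ and has derivative $\Omega(d/X)$. So only $o(X)$ integers in this range are exceptional. ∎

### 4.3 Two-Step Mistake Bounds

By Stirling's formula, $\Phi_d=d\log(eN\lambda)-\log\lambda-\tfrac32\log d+O(1)$. For $M\ge3$, the worst-case cost of endpoint feedback per base dimension is therefore $\log(eN\lambda)+O(\eta)$ as $d\to\infty$.

At $M=2$ we have $N=K$, and the single hidden token cannot name both the current address and the one that flips it. The next theorem shows that this changes the additive constant but preserves the asymptotic cost per dimension.

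**Theorem 4.3 (Two Steps).** *For all $d\ge1$ and $K\ge2$:*

1. $\mathfrak E_2(d,K)=d\log(eK\lambda)+O\big(d\log^2(2\lambda)/\lambda+\lambda^2\big)$;
2. $\mathfrak E_2(2,K)=\big\lfloor\Phi_2-1+O(\sqrt\eta)\big\rfloor$.

*Proof sketch.* For part 1, we read addresses in batches through a Reed–Solomon code. A flip can cost the next-token learner an extra mistake, but its position reveals enough earlier outputs to save another one. For part 2, almost every hidden token has a preferred endpoint. An entropy argument shows that only about half of the tokens can produce a flip at a typical node. See Appendix C.

### 4.4 The Natarajan Envelope

The witness for (1) shatters a fixed set of prompts. No such witness can produce the $\log\log N$ term.

**Theorem 4.4 (Natarajan Envelope).** *For all $d\ge1$ and $K,M\ge2$,*

$$d(\lfloor\log N\rfloor+1)\le\mathfrak N_M(d,K)<d(\log N+5).$$

Since $\max\{K,M\}\le N\le KM$, both envelopes are $\Theta(d\log(KM))$ with no threshold on any parameter. Their difference is $(d-1)\log\log N+O(d)$.

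*Proof sketch.* A large family of patterns on a fixed prompt set has a fairly balanced coordinate. Splitting there lowers the base dimension at an average cost of $\lambda+O(1)$ bits. See Appendix D.

## 5 Conclusion

For $M\ge3$, alphabet size and horizon determine the worst-case mistake bound through $(M-1)(K-1)+1$, up to rounding and an error that vanishes at fixed $d$. The three terms of the formula count address values, flip positions and queue histories. Two questions remain open. For $M=2$ and fixed $d\ge3$, we locate the additive constant only within an interval of length $d-1$. For bounded $N$ and growing $d$, our error term is linear in $d$.

## A Proofs for the Ballot Bound

### A.1 Splitting and Growth

*Proof of Lemma 3.1.* At any context $z$, at most one fiber $\{f\in\mathcal G:f(z)=c\}$ has dimension $j$, since two would give a shattered tree of depth $j+1$. Choose a token $\mathrm{ref}(z)$ such that all other fibers have dimension at most $j-1$. We call $\mathrm{ref}$ a *reference generator* for $\mathcal G$.

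Let $y_1,\dots,y_M$ be its trajectory from $x$, and choose $i$ with $c_i\ne y_M$. Consider a generator with endpoint $c_i$. If it first departs from this trajectory at a step $t<M$, it lies in one of $(M-1)(K-1)$ nonreference fibers. Otherwise it lies in the nonreference fiber $f(xy_1\cdots y_{M-1})=c_i$. This gives $N$ fibers in total. ∎

*Proof of Lemma 3.2.* We have $W_0(m)\le1$ and $W_j(m)\le2^m$. Lemma 3.1 at the root gives

$$W_j(m)\le W_j(m-1)+NW_{j-1}(m-1)\qquad(j,m\ge1).\tag{4}$$

Put

$$g_j(m)=\left(1-\frac{jh}{m+1}\right)\binom{m+1}{j}=\binom{m+1}{j}-h\binom m{j-1}.$$

Then $g_0=1$, and Pascal's identity gives $g_j(m)=g_j(m-1)+g_{j-1}(m-1)$. For $j\ge1$,

$$g_j(jh)=\frac1{jh+1}\binom{jh+1}{j}\ge1,\qquad W_j(jh)\le2^{jh}\le N^j.$$

So $W_j(m)\le N^jg_j(m)$ holds when $j=0$ and when $m=jh$. Induction using (4) extends it to all $m\ge jh$. ∎

### A.2 Proof of Theorem 3.3

Suppose the endpoint class shatters a tree of depth $q$. Since $\Phi_d\ge d\lambda$, we may assume $\rho:=q/d\ge\lambda$. Lemma 3.1 at the root, followed by Lemma 3.2, gives

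$$2^{q-1}\le NW_{d-1}(q-1)\le N^d\left(1-\frac{(d-1)h}{q}\right)\binom q{d-1}.$$

We have $\binom q{d-1}\le\rho^{d-1}d^d/d!$. By Bernoulli's inequality,

$$1-\frac{(d-1)h}q=\frac1d\left(1+(d-1)\frac{\rho-h}{\rho}\right)\le\frac1d\left(\frac{2\rho-h}{\rho}\right)^{d-1}.$$

Therefore

$$2^q\le\frac{2d^{d-1}}{d!}N^d(2\rho-h)^{d-1}.\tag{5}$$

As $2d^{d-1}/d!\le e^d$, this implies $2^\rho/\rho\le2eN$. At $\rho_0=\lambda+\log\lambda+6\le8\lambda$ we have $2^{\rho_0}/\rho_0\ge8N>2eN$. The function $2^\rho/\rho$ increases on $[2,\infty)$, so $\rho<\rho_0$. Hence $2\rho-h\le\lambda+2\log\lambda+13$. Substituting in (5) proves the theorem. ∎

## B Proofs for the Queued-Address Construction

### B.1 Probes and Queries

Consider the class defined by (2). A learner keeps a set $S'\subseteq S$, initially empty, and predicts $f_{S'}(z)$. If $S$ contains no address listed at $z$, the prediction is correct. It is also correct if the first listed address of $S$ belongs to $S'$. So after a mistake, the true token names an element of $S\setminus S'$, which the learner adds. This proves $\mathrm{Ldim}(\mathcal F)\le d$. Applying the same update at the first wrong token of a predicted trajectory gives $\mathrm{Ldim}(\mathcal F^{\mathsf{CoT},M})\le d$.

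A *query* is an adaptive sequence of $M$ probes whose last output is a bit. Empty probes can pad a query or emit a prescribed final bit. To implement finitely many queries, give them distinct prompts $x$ of one common length. Attach to $xw$ the probe that the query uses after outputs $w$, and give every other context the empty probe with default $0$.

Consequently, a depth-$q$ binary tree of queries proves $\mathfrak E_M(d,K)\ge q$ whenever each leaf is reached by a set of at most $d$ addresses.

A *list query* is specified by an ordered list of at most $N$ addresses, each marked with a bit. It returns the bit of the first listed address in $S$, or $0$ if there is none. To implement it, scan the first $N-1$ addresses with $M-1$ probes. If one is found, emit its bit. Otherwise the last probe has default $0$, and it lists the $N$th address with token $1$ if that address exists and is marked $1$.

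For example, take $d$ disjoint copies of $\{0,1\}^{h+1}$ as addresses. For each copy and each coordinate, list with mark $1$ the $2^h\le N$ addresses that have a one in that coordinate. Choosing one address per copy realizes every answer pattern. Thus

$$\mathfrak E_M(d,K)\ge\mathfrak N_M(d,K)\ge d(h+1).\tag{6}$$

Put $\kappa=1$ if $M\ge3$, and $\kappa=2$ if $M=2$.

**Lemma B.1 (Flip query).** *Let $A$ be a set of addresses and $\beta:A\to\{0,1\}$. Let $D^0,D^1$ be sets of size $s$, disjoint from $A$, which are equal if $M\ge3$ and disjoint if $M=2$. Suppose $1\le|A|\le s$ and $|A|+\kappa s\le N-1$. There is a query mentioning only $U=A\cup D^0\cup D^1$ such that, for every $\alpha\in A$:*

- *it returns $\beta(\alpha)$ if $S\cap U=\{\alpha\}$;*
- *it returns $1-\beta(\alpha)$ if $S\cap U=\{\alpha,\alpha'\}$ with $\alpha'\in D^{1-\beta(\alpha)}$.*

*Proof.* For $M=2$, list $D^0$ with mark $0$, then $D^1$ with mark $1$, then $A$ with marks $\beta$.

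For $M\ge3$, write $D=D^0$ and $k=K-1$. The first probe lists $s\bmod k$ addresses of $D$, followed by as many addresses of $A$ as fit.

If it reports an address of $D$, use the other $M-2$ hidden probes to scan $A$. They suffice because $|A|\le(M-1)k/2\le(M-2)k$.

Otherwise the first probe has determined which of its listed addresses lie in $S$, since $|S\cap A|=1$. Scan the rest of $D$ with full probes, and then the rest of $A$. None of these later probes mixes the two sets, and the total number of probes is $\lceil(s+|A|)/k\rceil\le M-1$.

In both cases the hidden tokens determine $\alpha$ and whether $S$ meets $D$. The last probe emits the required bit. ∎

### B.2 Packing Banks into Subtrees

Assume $N$ exceeds a large universal constant, and set

$$L=\lceil\lambda\rceil,\quad n=\left\lfloor\log\frac N{L^2}\right\rfloor,\quad P=\left\lfloor\frac{(N-1)2^{-n}-2L}{\kappa}\right\rfloor,\quad Q=(P-2L)\left(1-\frac1L\right).\tag{7}$$

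Since $L^2\le N2^{-n}<2L^2$, we have $n\ge2$, $P\ge4L$, $Q\ge1$, and

$$(2L+\kappa P)2^n\le N-1,\qquad Q2^n=\frac N\kappa\big(1-O(1/\lambda)\big),\qquad n-1=\lambda\big(1-O(\eta)\big).\tag{8}$$

A *slice* is a set of $2^n$ addresses indexed by $\{0,1\}^n$. A *bank* is a disjoint union of $P$ slices.

**Lemma B.2 (Packing).** *Let $A$ be a set of at most $2L2^n$ addresses. Give each $\alpha\in A$ a weight $w_\alpha\ge1$ and a bank $R_\alpha$ disjoint from $A$; different $\alpha$ may share a bank. Suppose $2^m\le Q\sum_\alpha w_\alpha$.*

*Then the leaves of the depth-$m$ binary tree can be partitioned into complete subtrees, and list queries placed above these subtrees, with the following property. For each subtree, of height $m'$ say, there are $\alpha\in A$ and a union $A'\subseteq R_\alpha$ of $a'\le2L$ slices such that:*

- *$2^{m'}\le a'w_\alpha$;*
- *$S$ reaches the root of the subtree whenever $S\cap A=\{\alpha\}$ and $S\cap R_\alpha$ is a single address of $A'$.*

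*The queries mention only $A$ and the banks. If $|A|=1$, they do not mention $A$.*

*Proof.* Choose integers $m_\alpha$ with $Lw_\alpha\le2^{m_\alpha}<2Lw_\alpha$, and put $a_\alpha=\lceil2^{m_\alpha}/w_\alpha\rceil\in[L,2L]$. Inside $R_\alpha$, form $\lfloor P/a_\alpha\rfloor$ disjoint groups of $a_\alpha$ slices. Then

$$\lfloor P/a_\alpha\rfloor\,2^{m_\alpha}\ge\frac{P-2L}{a_\alpha}(a_\alpha-1)w_\alpha\ge Qw_\alpha.\tag{9}$$

If some $m_\alpha\ge m$, assign the whole tree to one group of that $\alpha$.

Otherwise order the addresses $\alpha$ by nonincreasing $m_\alpha$. From left to right, give each group of each $\alpha$ an interval of $2^{m_\alpha}$ leaves, keeping the intervals of one $\alpha$ consecutive. Stop when the leaves run out, which happens by (9). Each interval starts at a multiple of its length, so it is the leaf set of a complete subtree.

Let $v$ be a node above these subtrees. At most one $\alpha$ owns leaves below both children of $v$, because it must own the two leaves next to the midpoint. At $v$, first list every other owner of leaves below $v$, marked with the child containing those leaves. If the exceptional $\alpha$ exists, next list the addresses in its groups below $v$, each marked with the child containing its group's interval.

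This list has length at most $|A|+P2^n\le N-1$. A set $S$ as in the statement is directed by $\alpha$ when $\alpha$ is not exceptional, and by its unique address in $R_\alpha$ when it is. If $|A|=1$, its only element is exceptional at every such node, and so is never listed. ∎

### B.3 The Queue Induction

For $r,j\ge0$ with $r+j\ge1$, define

$$\Gamma(r,j)=\frac r{r+j}\binom{n(r+j)}j,\qquad w(r,j)=2^n(Q2^n)^{r+j-1}\,\Gamma(r,j).$$

Both quantities vanish for $r=0$ and are at least $1$ for $r\ge1$. Let $r\ge1$ and $t=r+j\ge2$. Vandermonde's identity gives

$$\sum_k\binom nk\binom{n(t-1)}{j-k}=\binom{nt}j,\qquad \sum_kk\binom nk\binom{n(t-1)}{j-k}=\frac jt\binom{nt}j.$$

Therefore

$$\sum_{k=0}^j\binom nk\Gamma(r-1+k,j-k)=\frac{r-1+j/t}{t-1}\binom{nt}j=\Gamma(r,j).\tag{10}$$

An address is *fresh* if it is newly created for the subtree under construction.

**Lemma B.3 (Queue).** *Let $r\ge1$ and $j\ge0$. Let $A$ be a union of $a$ slices, $1\le a\le2L$, and let $R_2,\dots,R_r$ be banks, all pairwise disjoint. If $2^m\le a\,w(r,j)$, there is a depth-$m$ query tree that mentions only these sets and fresh addresses, and has the following property. Every leaf is reached by a set consisting of one address from each of $A,R_2,\dots,R_r$ and at most $j$ fresh addresses.*

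*The same holds with a whole bank in place of $A$, provided $2^m\le Q\,w(r,j)$.*

*Proof.* The second assertion follows from the first by Lemma B.2, applied to a single dummy address of weight $w(r,j)$. We prove the first by induction on $r+j$.

If $2^m\le|A|$, assign distinct addresses of $A$ to the leaves and direct each to its leaf by list queries. This covers $r+j=1$, since $w(1,0)=2^n$. We may therefore assume $r+j\ge2$ and $m>n$.

*Readout.* Let $b(\alpha)\in\{0,1\}^n$ be the index of $\alpha$ in its slice. For each $i\in[n]$, create fresh banks $D_i^0,D_i^1$, equal or disjoint as in Lemma B.1. At all nodes of the $i$th level, use the flip query with these banks and $\beta(\alpha)=b(\alpha)_i$. Its size conditions hold by (8) and $P\geq 2L$.

Fix a node $u\in\{0,1\}^n$ below these levels. For $\alpha\in A$, put

$$E_\alpha=\{i:b(\alpha)_i\ne u_i\},\qquad k_\alpha=|E_\alpha|.$$

The *queue* of $\alpha$ consists of $R_2,\dots,R_r$ followed by the banks $D_i^{u_i}$ for $i\in E_\alpha$. By Lemma B.1, a set consisting of $\alpha$ and one address from each bank of its queue reaches $u$.

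*Packing.* Keep those $\alpha$ for which $k_\alpha\le j$ and the queue is nonempty. Let $R_\alpha$ be the first bank of the queue, and put $w_\alpha=w(r-1+k_\alpha,j-k_\alpha)$. Exactly $a\binom nk$ addresses of $A$ have $k_\alpha=k$. An empty queue corresponds to a zero term in (10). Hence

$$Q\sum_{\alpha\text{ kept}}w_\alpha=a(Q2^n)^{r+j-1}\Gamma(r,j)=2^{-n}a\,w(r,j)\ge2^{m-n}.$$

Apply Lemma B.2 to the subtree below $u$.

*Recursion.* Each resulting subtree comes with a pair $(\alpha,A')$. Fill it by induction, using $A'$, the other banks of the queue of $\alpha$, and the parameters $(r-1+k_\alpha,j-k_\alpha)$. These parameters sum to $r+j-1$.

For a leaf of this subtree, let $S'$ be the set given by induction, and put $S=S'\cup\{\alpha\}$. The readout sends $S$ to $u$, and the packing queries send it to the subtree. Queries inside the subtree do not mention $\alpha$, so $S$ reaches the chosen leaf. It has one address in each of $A,R_2,\dots,R_r$ and at most $k_\alpha+(j-k_\alpha)=j$ others. ∎

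### B.4 Proof of Theorem 4.1

The upper bound follows from Theorem 3.3 and integrality. For $d=1$, the lower bound is (6). For $d\ge2$ and bounded $N$, we have $\Phi_d=O(d)$ and $\eta=\Omega(1)$, so the lower bound is trivial for large $C$. Assume now that $d\ge2$ and $N$ is large.

Take $2\kappa$ disjoint banks. At the root, list $\kappa$ of them with mark $1$. If $\kappa=2$, let each child list one of its two banks with mark $1$. Each bank is thus sent to its own node at depth $\kappa$.

Below each such node, apply the second assertion of Lemma B.3 with $(r,j)=(1,d-1)$. Every leaf is then reached by at most $d$ addresses. Since $2^\kappa=2\kappa$, the total depth is

$$\left\lfloor\log\left(2\kappa\,(Q2^n)^d\,\frac1d\binom{nd}{d-1}\right)\right\rfloor.$$

We have $\frac1d\binom{nd}{d-1}\ge(n-1)^{d-1}d^{d-1}/d!$. By (8), the depth is at least

$$\big\lfloor\Phi_d-(d-1)\log\kappa-O(d\eta)\big\rfloor.$$

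As $d\le2(d-1)$, this is the claimed bound.

Finally, add $d$ new addresses and a one-address list query, with mark $1$, for each. On the corresponding prompts, the first token and the endpoint both indicate membership of that address, and the trajectory depends on nothing else. All $2^d$ membership patterns occur. So the base dimension, the trajectory dimension and the trajectory-feedback mistake bound are at least $d$. Section B.1 gives the reverse inequalities. ∎

## C Proofs for Two-Step Generation

Here $M=2$ and $N=K$. Both parts of Theorem 4.3 follow from Theorem 3.3 when $K$ is bounded, so assume $K$ is large.

### C.1 The Cost per Dimension

The upper bound follows from Theorem 3.3 and $\Phi_d\le d\log(eK\lambda)$. For the lower bound, take $L,n,P,Q$ from (7) **with $\kappa=1$**. We will not use Lemma B.1. Put

$$B=\left\lfloor\frac n{10\log n}\right\rfloor,\qquad T=nB-1.$$

Index each slice by the field $\mathbb F=\mathbb F_{2^n}$, and fix distinct points $\xi_1,\dots,\xi_B,\zeta_1,\dots,\zeta_T\in\mathbb F$. All polynomials below are over $\mathbb F$ and have degree less than $B$.

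**Lemma C.1.** *There are $\mathbb F_2$-linear maps $\phi_t:\mathbb F\to\mathbb F_2$ such that the encoding $c(p)=(\phi_t(p(\zeta_t)))_{t\le T}$ has two properties.*

1. *It is onto $\{0,1\}^T$.*
2. *If $1\le x\le B-2$ and $p\ne0$ vanishes at $B-x$ of the fixed points, then $c(p)$ has more than $2B$ ones among its first $(x+1)n$ coordinates.*

*Proof.* Choose the maps independently and uniformly. For nonempty $J\subseteq[T]$, the vectors $(p(\zeta_t))_{t\in J}$ form a space of $\mathbb F_2$-dimension $n\min\{|J|,B\}$. So $\sum_{t\in J}c(p)_t$ vanishes for all $p$ with probability $2^{-n\min\{|J|,B\}}$. Property 1 therefore fails with probability at most

$$\sum_{k\ge1}(T2^{-n})^k+2^{T-nB}=\tfrac12+o(1).$$

For property 2 and a given $x$, there are at most $(B+T)^B2^{xn}$ relevant polynomials. Each has fewer than $B$ roots, so at least $(x+1)n-B$ of the coordinates in question are independent fair bits. It has at most $2B$ ones there with probability at most $(T+1)^{2B}2^{B-(x+1)n}$. Since $B+T\le n^2$, the total failure probability is at most $B2^Bn^{6B}2^{-n}=o(1)$. ∎

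Fix such an encoding and a right inverse $\pi$ of $c$.

**Schedules.** A *schedule* is a set $E=\{t_1<\dots<t_{B-2}\}\subseteq[T]$ with $t_x>(x+1)n$ for all $x$. There are at least

$$\frac1{B-1}\binom{(n-1)(B-1)}{B-2}$$

schedules. To see this, take $B-2$ consecutive blocks of $n-1$ positions, counted backwards from $T$, followed by one dummy block of the same size. Choose any $B-2$ positions in these blocks. The block counts minus one sum to $-1$. Rotate the blocks to begin just after the first minimum of the partial sums. The first $y$ blocks then contain at least $y$ chosen positions for every $y\le B-2$. So the dummy block is empty and $t_{B-1-y}>T-y(n-1)\ge(B-y)n$. Each schedule arises from at most $B-1$ choices, which proves the count.

By Stirling's formula, we may keep $2^\ell$ schedules with $\ell\ge B\log(en)-O(\log n)$. Name them by the strings in $\{0,1\}^\ell$. Note that $2^\ell\le T^B\le2^n$.

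**Slice trees.** For $j=0$, the proofs of Lemmas B.2 and B.3 also apply with $n=0$, where each slice is a single symbol. There are then no readout levels, and only list queries of length at most $P+2L$ occur. Use this with $r=B$, and replace every symbol by its $2^n$ addresses. The lists still have length at most $K-1$, by (8).

For any $B$ disjoint banks, we obtain a tree of list queries of depth $s=\lfloor B\log Q\rfloor$. Each leaf $\sigma$ specifies one slice in each bank. A set with exactly one address per bank reaches $\sigma$ if its addresses lie in those slices.

**The endpoint tree.** The tree consists of $G$ successive *generations*. Each generation starts at a node that carries $B$ ordered banks, and the root carries $B$ fresh banks. A generation has three phases:

1. the slice tree of its banks, ending at a node $\sigma$;
2. $T$ readout levels, along which the path spells $u\in\{0,1\}^T$, and in which each node $v$ owns a fresh bank $R_v$;
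3. $\ell$ naming levels, along which the path spells the name of a kept schedule $E$.

The node reached at the end carries two fresh banks, together with the $B-2$ banks $R_v$ on the path at readout steps in $E$.

A path through the generation determines its *state* $(\sigma,p)$, where $p=\pi(u\oplus\mathbf 1_E)$. The state determines $B$ addresses: the $i$th has index $p(\xi_i)$ in the $i$th slice of $\sigma$. Conversely, these addresses determine $\sigma$. Indeed, the fresh banks identify the starting node, and the slices identify the leaf of the slice tree.

At each leaf of the whole tree, fix one address in each of its $B$ banks, and call these generation $G+1$. Each leaf now has a set $S$ of $(G+1)B$ addresses.

**The generators.** Give the nodes distinct prompts $x_v$ of equal length. By (8), the alphabet has room for $P2^n$ address tokens, $2^n$ value tokens and a blank $\bot$. We define one generator $f$ for each leaf. On slice trees it answers the list queries according to $S$.

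Say that $f$ *matches* a readout or naming node $v$ if its path contains the node $\sigma$ above $v$ in that generation. Write $p$ for its polynomial in that generation.

- At a readout node $v$ at step $t$, the token $f(x_v)$ names the address in $S\cap R_v$, if there is one. Otherwise it is the value $p(\zeta_t)$ if $f$ matches $v$, and $\bot$ if not.
- At that node, put $f(x_vy)=\phi_t(y)$ for each value token $y$. If $\alpha\in S\cap R_v$, put $f(x_v\alpha)=1-c(p)_t$.
- At a naming node $v$ at step $i$ below a readout word $u$, the token $f(x_v)$ names $E'$ if $f$ matches $v$ and $p=\pi(u\oplus\mathbf1_{E'})$ for a kept schedule $E'$. Such an $E'$ is unique. Otherwise $f(x_v)=\bot$. After any name token, every generator emits the $i$th bit of that name.

All other values are $0$. The set $S$ meets $R_v$ exactly when $v$ lies on the path of $f$ at a step in its schedule. Along its own path, $f$ therefore has readout endpoints $c(p)\oplus\mathbf1_E=u$, and it then spells the name of $E$. Hence the tree is shattered.

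**Lemma C.2.** *This base class has dimension at most $(G+1)B$.*

*Proof.* Call a fact *known* if it holds for every generator consistent with the feedback so far. The learner predicts the true token whenever it is known. Otherwise it predicts as follows.

- At a probe of a slice tree, it uses the addresses known to be in $S$.
- At a readout prompt $x_v$, it predicts $p(\zeta_t)$ if both the match and this value are known, and $\bot$ otherwise.
- At a context $x_v\alpha$, it predicts $0$.
- At a naming prompt, it predicts $\bot$.

All other contexts have the same value under every generator. Each mistake is therefore of one of three types, and we charge it to the generation indicated.

(a) It reveals an unknown address of generation $g$. Or it reveals $\sigma$ and a value $p(\zeta_t)$ of generation $g$, which were not both known.

(b) It occurs at $x_v\alpha$, where $v$ is in generation $g$ and $\alpha\in S\cap R_v$ was already known.

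(c) It occurs at a naming prompt of generation $g$. It then reveals $(\sigma,p)$.

Generation $G+1$ receives at most $B$ charges, one for each address. A generation $g\le G$ receives none once its state is known. It suffices to show that the state is known after $B$ charges.

This is clear if one charge has type (c). Otherwise suppose $x$ charges have type (b) and $B-x$ have type (a). The node $\sigma$ is known: a value token or a charge of type (b) identifies it, and in the remaining case all $B$ addresses are known. The charges of type (a) then give the values of $p$ at $B-x$ distinct fixed points. If $x=0$, they determine $p$.

If $x\ge1$, the charges of type (b) occurred at $x$ distinct nodes of the path, all at scheduled steps. Thus $x\le B-2$, and the deepest of these nodes is at a step greater than $(x+1)n$. Its position reveals the first $(x+1)n$ bits of $u$.

Take two consistent generators, with polynomials $p,p'$ and schedules $E,E'$. On those coordinates, $c(p-p')=\mathbf1_E\oplus\mathbf1_{E'}$, which has at most $2B$ ones. Also $p-p'$ vanishes at $B-x$ fixed points. Lemma C.1 gives $p=p'$. ∎

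If $d<2B$, the term $O(\lambda^2)$ makes the lower bound trivial. Otherwise take $G=\lfloor d/B\rfloor-1$. The base dimension is at most $d$, and the shattered depth is

$$G(s+T+\ell)\ge(d-2B)\left(\log(Q2^n)+\log(en)-O\!\left(\frac{\log n}{B}\right)\right).$$

By (8), this is at least $d\log(eK\lambda)-O(d\log^2\lambda/\lambda+\lambda^2)$. This proves part 1 of Theorem 4.3. ∎

### C.2 The Additive Constant at Dimension Two

The lower bound in part 2 is contained in Theorem 4.1. For the upper bound, let $\mathrm{Ldim}(\mathcal F)\le2$, and suppose its endpoint class shatters a tree of depth $q\ge2\lambda$. Theorem 3.3 gives $q\le2\lambda+\log\lambda+O(1)$.

By Lemma 3.1, one child of the root has a subtree of depth $q-1$ whose witnesses, one per leaf, can be partitioned into $K$ possibly empty classes $\mathcal G_i$ of dimension at most one. We work in this subtree, and write $|v|$ for the depth of a node $v$ in it.

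**Reference paths.** Choose a reference generator for each $\mathcal G_i$, as in Section A.1. Its *reference path* follows the edge labeled by the reference endpoint, choosing arbitrarily if there is no such edge. Let $Z_v$ count the reference paths through $v$.

For each $i$, $v$ and token $a$, at most one member of $\mathcal G_i$ leaves its reference path at $v$ with first token $a$. Such members all lie in one nonreference fiber, at $x_v$ or at $x_va$, and this fiber has dimension at most zero.

**Preferred children.** The fiber $\{f\in\mathcal F:f(x_v)=a\}$ has dimension at most one for all but one token $a$. Split each fiber at $x_va$. One child of $v$ receives from it only a class of dimension at most zero, or at most one for the remaining token. Call witnesses in these small classes *exceptional at $v$*, and call the other child *preferred by $a$*. At most $K-1+W_1(q-1)=O(K\lambda)$ witnesses are exceptional at $v$.

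Let $k_0$ and $k_1$ count the tokens preferring the two children, so $k_0+k_1=K$. The number of nonexceptional witnesses that leave their reference paths at $v$ is at most

$$Z_{v0}k_1+Z_{v1}k_0\le K\max\{Z_{v0},Z_{v1}\}.\tag{11}$$

**Counting witnesses.** Put $D=\lfloor\lambda-\log\lambda\rfloor$. Call $v$ *crowded* if $Z_v2^{|v|}\ge\lambda K$. Stop each path at its first crowded node or at depth $D$, whichever comes first. Let $I$ be the set of nodes strictly above the stopping nodes. We discard three groups of witnesses.

- Below a crowded stopping node $v$ there are $2^{q-1-|v|}=O(KZ_v)$ witnesses. These total $O(K^2)$.
- The witnesses exceptional at some node of $I$ total $O(2^DK\lambda)=O(K^2)$.
- By Lemma 3.2, those that follow their reference path to depth $D$ total at most $KW_1(q-1-D)\le K^2(q-D-h)=O(K^2\log\lambda)$.

Every remaining witness is counted by (11) at some $v\in I$. Write $\max\{Z_{v0},Z_{v1}\}=Z_v(\frac12+\delta_v)$, with $\delta_v=0$ if $Z_v=0$. Note that $\sum_{v\in I}Z_v\le K\lambda$.

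Let $H$ be binary entropy, and put $\Psi(v)=Z_v\log(Z_v2^{|v|}/K)$, with $0\log0=0$. Then

$$\Psi(v0)+\Psi(v1)-\Psi(v)=Z_v\big(1-H(\tfrac12+\delta_v)\big)\ge2Z_v\delta_v^2.$$

The root has $\Psi=0$. Each stopping node has $Z_v2^{|v|}<2\lambda K$, because its parent is not crowded. Telescoping gives $2\sum_{v\in I}Z_v\delta_v^2\le K\log(2\lambda)$. By Cauchy–Schwarz, $\sum_{v\in I}Z_v\delta_v\le K\lambda\sqrt\eta$. Adding all the counts,

$$2^{q-1}\le\tfrac12K^2\lambda\big(1+O(\sqrt\eta)\big).$$

Hence $q\le2\lambda+\log\lambda+O(\sqrt\eta)=\Phi_2-1+O(\sqrt\eta)$. ∎

## D Proof for the Natarajan Envelope

The lower bound in Theorem 4.4 is (6). For the upper bound, suppose $q\ge1$ prompts are Natarajan-shattered, and choose one witness for each pattern in $\{0,1\}^q$. Let $u_j$ be the largest value of $\log|U|$ over nonempty pattern sets $U$ whose witnesses have base dimension at most $j$. Then $u_0=0$ and $u_d=q$.

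Take $j\ge1$ with $u_j>0$, and a set $U$ attaining $u_j$. By subadditivity of entropy, some coordinate of a uniform element of $U$ has entropy at least $u_j/q$. Since $H(p)\le2\sqrt{p(1-p)}$, both values of this coordinate have frequency at least $(u_j/2q)^2$. Lemma 3.1 covers one of the two parts by $N$ classes of dimension at most $j-1$. Thus

$$u_j-u_{j-1}\le\lambda+2+2\log(q/u_j).$$

Let $i<d$ be the largest index with $u_i\le iq/d$. It exists because $u_0=0$. For $i<j\le d$ we have $u_j\ge jq/d$, so summing gives

$$\frac{(d-i)q}{d}\le u_d-u_i\le\sum_{j=i+1}^d\left(\lambda+2+2\log\frac dj\right).$$

The average of $\log(d/j)$ over $i<j\le d$ is at most its average over $1\le j\le d$, which is $\frac1d\log(d^d/d!)\le\log e$. Therefore $q\le d(\lambda+2+2\log e)<d(\lambda+5)$. ∎
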